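# Square-Root and Fourth-Root Laws for Tracking Regularized Optimal Power Flow on Linearized Feeders Under Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers distributed energy resources (DERs) that track a regularized, linearized optimal power flow solution. They use their own voltage measurements and an aggregator's broadcasts, up to $E$ of which may be lost in a row. The data drift by at most $\sigma$ per step, and measurements err by at most $e$. Suppose that the voltage sensitivities are fixed and symmetric, that every monitored node hosts a DER, and that $\sigma$ and $e$ are small enough, given $E$, for real and reactive probing pulses to fit within the inverter limits. In the worst case over feeders, the least error that a deterministic controller can guarantee is then of order $e+\sqrt{\sigma(\sigma+e)}\,E^{1/2}$ in peak value and $e+\sqrt{\sigma(\sigma+e)}\,E^{1/4}$ in root mean square. For the time-averaged $p$-norm with $p>1$, the exponent of $E$ is $(1-1/p)/2$. A probing controller attains these orders with constants independent of the network size. The lower bounds hold on a uniform feeder with at least $2E$ nodes, for arbitrary memory and packet size. On that feeder, the controllers of Dall'Anese, Simonetto and Dhople have error at least of order $\sigma E$ for every stepsize, with or without fast local updates.

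## I. Introduction

Feedback controllers can steer DERs along the solution of a time-varying optimal power flow (OPF) problem without knowing the loads [2]. An aggregator turns voltage measurements into Lagrange multipliers and broadcasts them. When packets are lost, a DER is left with old multipliers and with the voltage at its own terminals. How much that voltage can make up for the missing packets determines how reliable the communication network must be.

Earlier analyses mostly bound the error of a given algorithm. For time-varying contractions, the bounds of [3] are linear in the product of drift and delay. Asynchronous feedback optimization is analyzed in [4], and delayed voltage control in [5]. Among negative results, [6] shows that a large class of purely local rules can fail to regulate voltages, and [7] bounds how long voltages can stay feasible once some DERs revert to preset modes. These works do not determine the best tracking error under packet losses.

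Dall'Anese, Simonetto and Dhople [1] allow $E$ consecutive losses, and let each DER update its own multipliers from its own voltage in the meantime. For small drift $\sigma$ and a tuned stepsize, their Theorem 1 bounds the asymptotic peak error by a quantity of order $e+\sqrt{\sigma E}$, where $e$ bounds the measurement error. The present paper determines how far this can be improved by any deterministic controller with the same sensors and links. For the time-averaged $p$-norm of the error, $1<p\le\infty$, the answer in the worst case over feeders is

$$\delta_p:=e+\sqrt{\sigma(\sigma+e)}\;E^{(1-1/p)/2},\tag{1}$$

up to constant factors. This requires fixed symmetric sensitivities, a DER at every monitored node, room to vary both real and reactive power, and $\delta_pE^{1/p}$ below a constant.

The term $\sqrt{\sigma E}$ of [1] can thus be multiplied by $\sqrt{\sigma+e}$, and no further gain in order is possible. For $e\le\sigma$, the results read as follows.

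| Controller | Peak error | Root-mean-square error |
|---|---|---|
| Either scheme of [1], any stepsize | at least order $\sigma E$ | at least order $\sigma E$ |
| Best for the given criterion | order $\sigma E^{1/2}$ | order $\sigma E^{1/4}$ |

The design borrows three ideas. The first is signaling through control actions, which goes back to [8]. It is studied in [9], [10], and is used for dispatch in DC microgrids under the name power talk [11]. The second is that a reciprocal network can compute its own gradients, as in [12], [13]. The third is the dyadic decomposition of running sums [14], which limits the accumulation of noise in private counting [15]. The lower bounds use two-point arguments [16] and a stopped Hellinger estimate in the manner of [17]. The contribution is the law (1), with a matching controller and example.

## II. Time-Varying Optimal Power Flow

Let DERs be located at the nodes $\mathcal G=\{1,\dots,n\}$ of a feeder. At instant $k$, DER $i$ injects $u_i^k=(P_i^k,Q_i^k)\in\mathcal Y_i^k$. The linearized voltage magnitudes at these nodes are

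$$y^k=RP^k+BQ^k+c^k=:Au^k+c^k,$$

where the unknown offset $c^k$ accounts for the loads. Vector norms are Euclidean and matrix norms are spectral.

### A. Time-Varying Target Optimization Problem

Voltage limits $V^{\min}<V^{\max}$ are imposed at the monitored nodes $\mathcal M$. As in [1], the target is the unique saddle point $z^{*,k}=(u^{*,k},\gamma^{*,k},\mu^{*,k})$ of

$$\mathcal L^k=\sum_{i\in\mathcal G}f_i^k(u_i)+\sum_{i\in\mathcal M}\big[\gamma_i(V^{\min}-y_i)+\mu_i(y_i-V^{\max})\big]+\frac\nu2\|u\|^2-\frac\epsilon2\big(\|\gamma\|^2+\|\mu\|^2\big)$$

over $\mathcal Z^k:=\prod_i\mathcal Y_i^k\times[0,D]^{2|\mathcal M|}$. Here $y=Au+c^k$ and $\nu,\epsilon,D>0$. Set $\lambda:=\mu-\gamma$, extended by zero outside $\mathcal M$, and let $\sigma>0$.

*Assumption 1.* Each $f_i^k$ is convex, with a gradient that is $L$-Lipschitz on $\mathcal Y_i^k$. □

*Assumption 2.* $\mathcal M\subseteq\mathcal G$. The matrices $R$ and $B$ are symmetric and constant in time, and $\|A\|\le G$. □

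*Assumption 3.* Each $\mathcal Y_i^k$ is convex and compact, has diameter at most $d$, and contains a disc of radius $h>0$. Its Hausdorff distance from $\mathcal Y_i^{k+1}$ is at most a known number $\sigma_i$, where $\sum_i\sigma_i^2\le\sigma^2$. □

*Assumption 4.* $\|z^{*,k+1}-z^{*,k}\|\le\sigma$ and $\|c^{k+1}-c^k\|\le\sigma$ for all $k$. □

Symmetry holds in the usual linearization of a single-phase radial feeder. Assumptions 2 and 3 are more restrictive than those of [1]. The example of Section IV satisfies them, so its lower bounds also apply when they are dropped.

### B. Objective

At instant $k$, the setpoints are applied first. Next, the voltages are measured: DER $i$ sees $m_i^k$, and the aggregator sees the whole vector $m^k$. Finally, the aggregator broadcasts a packet, which each DER either receives or loses.

*Assumption 5.* $\|m^k-y^k\|\le e$ for all $k$. □

*Assumption 6.* Each DER receives at least one of any $E+1$ consecutive packets, where $E\ge1$. □

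A *controller* is any set of rules of the following form. Each packet depends on the aggregator's measurements so far. The setpoint $u_i^k\in\mathcal Y_i^k$ depends on the earlier measurements and received packets of DER $i$, and on its costs and operating regions up to instant $k$. All agents know $A$, $\mathcal M$, the time, and the parameters above. Memory, computation and packet size are unrestricted.

A *scenario* is a sequence of costs, regions, offsets, measurement errors and losses satisfying Assumptions 1–6. With $\mathrm{err}^k:=\|u^k-u^{*,k}\|$, define

$$\mathrm{Err}_p:=\limsup_{T\to\infty}\Big(\frac1T\sum_{k<T}(\mathrm{err}^k)^p\Big)^{1/p},\qquad \mathrm{Err}_\infty:=\limsup_{k\to\infty}\mathrm{err}^k .$$

These criteria use the applied setpoints, so any perturbation made for signaling counts as error. The goal is to minimize $\mathrm{Err}_p$ in the worst scenario.

Controllers are deterministic unless stated otherwise. For a randomized controller, the agents may share random bits, the scenario is independent of those bits, and $(\mathrm{err}^k)^p$ is replaced by its expectation.

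Write $\omega:=\sigma+e$. The symbols $\gtrsim$ and $\lesssim$ hide positive factors that depend only on the *fixed parameters* $\nu,\epsilon,L,G,D,h,d$ and $V^{\max}-V^{\min}$.

## III. Design and Limits of Feedback Controllers

### A. Preliminaries

Let $\Phi^k:=(\nabla_u\mathcal L^k,-\nabla_\gamma\mathcal L^k,-\nabla_\mu\mathcal L^k)$, and set

$$\eta:=\min\{\nu,\epsilon\},\quad\Lambda:=L+\nu+\epsilon+2G,\quad\alpha:=\frac{\eta}{\Lambda^2},\quad\rho:=\sqrt{1-\frac{\eta^2}{\Lambda^2}},\quad K:=\frac{12\alpha+8}{1-\rho}.$$

The following standard fact also underlies [1].

**Lemma 1.** The map $\Psi^k(z):=\mathrm{proj}_{\mathcal Z^k}\{z-\alpha\Phi^k(z)\}$ satisfies $\|\Psi^k(z)-z^{*,k}\|\le\rho\|z-z^{*,k}\|$ for all $z\in\mathcal Z^k$. □

Fix $p\in[1,\infty]$. Let $H\in\{1,2,4,\dots\}$ be smallest with $4H\ge E+1$, so that $H\le E$. Sums over $b$ run over $1,2,4,\dots,H$. Put $q:=(p-1)/(p+1)$, with $q=1$ for $p=\infty$, and define

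$$N:=\sum_bb^{q},\qquad w_b:=b^{1-q}N^{-1/p},\qquad W:=\sum_b\frac b{w_b}=N^{1+1/p}.$$

For $p=\infty$, all the weights $w_b$ equal one. For $p<\infty$,

$$\sum_b\frac{w_b^p}{b}=1.\tag{2}$$

In both cases $w_b\le E^{1/p}$. Summing the series for $N$ gives

$$W\le(1-2^{-q})^{-2}E^{1-1/p}\quad(p>1),\qquad W\le(1+\log_2E)^2\quad(p=1).\tag{3}$$

Next, set

$$\beta:=\sqrt{\sigma/(\omega W)}\le1,\qquad\delta:=e+\sqrt{\sigma\omega W}=e+\sigma/\beta=e+\beta\omega W.$$

To keep the probes small during the initial transient, they are divided by $\Omega_t:=\max\{1,\Omega_0\bar\rho^{\,t}\}$, where

$$\Omega_0:=\max\Big\{1,\frac{\sqrt{n(d^2+2D^2)}}{K\delta}\Big\},\qquad\bar\rho:=1-\min\Big\{\frac{\beta(1-\rho)}2,\frac1{4H}\Big\}.$$

Then $\Omega_t=1$ for large $t$, and

$$\Omega_{t+1}\ge\Big(1-\frac{\beta(1-\rho)}2\Big)\Omega_t,\qquad\Omega_l\le2\Omega_t\quad\text{for }l\ge t-2H.\tag{4}$$

### B. Feedback Controllers with Probing

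The only remote quantity that DER $i$ needs is $(A^{\mathsf T}\lambda)_i\in\mathbb R^2$. By symmetry, it equals $((R\lambda)_i,(B\lambda)_i)$. If every DER perturbs its injection in proportion to the change of its own multiplier, each DER can therefore read the change of this quantity from its own voltage. The controller sends changes over short intervals often, and changes over long intervals rarely and, for finite $p$, with larger pulses.

Time is divided into frames of four instants. In frame $t$, which starts at $k=4t$, DER $i$ holds $x_i^t\in\mathcal Y_i^k$ and an estimate $\pi_i^t$ of $(A^{\mathsf T}\lambda^t)_i$. If $i\in\mathcal M$, it also holds $\gamma_i^t$ and $\mu_i^t$. Multipliers and estimates start at zero.

**[C1]** At instant $k$, DER $i$ applies $x_i^t$, measures $m_i^k$, and computes

$$\begin{aligned}\hat x_i&=\mathrm{proj}_{\mathcal Y_i^k}\{x_i^t-\alpha(\nabla f_i^k(x_i^t)+\nu x_i^t+\pi_i^t)\},\\ \hat\gamma_i&=\mathrm{proj}_{[0,D]}\{\gamma_i^t+\alpha(V^{\min}-m_i^k-\epsilon\gamma_i^t)\},\\ \hat\mu_i&=\mathrm{proj}_{[0,D]}\{\mu_i^t+\alpha(m_i^k-V^{\max}-\epsilon\mu_i^t)\}.\end{aligned}$$

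It sets $\gamma_i^{t+1}=(1-\beta)\gamma_i^t+\beta\hat\gamma_i$, and likewise for $\mu_i^{t+1}$. At instant $k+4$ it will take $x_i^{t+1}=\mathrm{proj}_{\mathcal Y_i^{k+4}}\{(1-\beta)x_i^t+\beta\hat x_i\}$.

**[C2]** Let $\tau=t+1$ and $b=\gcd(\tau,H)$. Let $o_i$ be the center of a disc of radius $h$ in $\mathcal Y_i^k$. DER $i$ computes

$$g_\tau=\frac{w_b}{\beta b\,\Omega_\tau},\qquad a_i^\tau=g_\tau(\lambda_i^\tau-\lambda_i^{\tau-b}),\qquad\bar x_i=x_i^t+\frac{|a_i^\tau|+3\sigma_i}{h}\,(o_i-x_i^t).$$

At instants $k+1$, $k+2$, $k+3$ it applies $\bar x_i$, $\bar x_i+(a_i^\tau,0)$, $\bar x_i+(0,a_i^\tau)$, respectively. It stores

$$\xi_i^\tau=g_\tau^{-1}\big(m_i^{k+2}-m_i^{k+1},\;m_i^{k+3}-m_i^{k+1}\big).$$

**[C3]** The aggregator reproduces the multiplier updates from the same measurements, and broadcasts $\lambda^{H\lfloor t/H\rfloor}$ at all four instants. Let $\tau^\circ:=\max\{0,(\lfloor\tau/H\rfloor-1)H\}$. Let $\mathcal C(\tau)$ be the set of indices visited by the iteration $l\mapsto l-\gcd(l,H)$, started at $\tau$, before it reaches $\tau^\circ$. DER $i$ sets

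$$\pi_i^\tau=(A^{\mathsf T}\lambda^{\tau^\circ})_i+\sum_{l\in\mathcal C(\tau)}\xi_i^l .$$

The vector $\lambda^{\tau^\circ}$ is either $\lambda^0=0$ or has been broadcast $4H\ge E+1$ times in a row, so every DER has it. No acknowledgments are needed, and the packets are no larger than in [1].

**Lemma 2.** If the setpoints of the frames before $t$ have been applied as prescribed, then $\|\pi^t-A^{\mathsf T}\lambda^t\|\le6\beta\omega W\Omega_t$. □

Lemma 2 replaces the gradient-error bound in [1, Lemma 2]. That bound is proportional to $E$ and involves the size of the constraint functions and multipliers. Here those two factors become $W$ and $\omega$.

**Theorem 1.** Let Assumptions 1–6 hold, let $1\le p\le\infty$, and suppose that $9K\delta E^{1/p}\le h$. Then all setpoints generated by [C1]–[C3] lie in the operating regions. Moreover, with $C:=16K(1+d/h)$,

$$\mathrm{Err}_p\le C\delta,\qquad\mathrm{Err}_\infty\le C\delta E^{1/p}.\qquad\square$$

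The theorem covers every error sequence allowed by Assumption 5, including linearization errors that depend on the setpoints.

### C. Limits for Arbitrary Controllers

The *uniform feeder* is a path of $n$ identical lines, with a monitored DER at every node:

$$R_{ij}=B_{ij}=\frac{s\min\{i,j\}}{n^2},\qquad s:=\min\Big\{\frac G2,\frac{V^{\max}-V^{\min}}{12h}\Big\}.$$

The row sums of $R$ are at most $s$, so $\|A\|\le G$. Put

$$\kappa_0:=\min\Big\{D,\ \frac{\nu h}{3s},\ \frac{sh}{6\epsilon},\ V^{\max}-V^{\min}\Big\}.$$

**Theorem 2.** Let $\max\{e,\sigma\sqrt E\}\le\kappa_0$, $n\ge2E$ and $1\le p\le\infty$. For every controller on the uniform feeder, some scenario has $\mathrm{Err}_p\gtrsim\delta_p$. If $p\le2$, this also holds for randomized controllers. □

Since $\delta_pE^{1/p}\ge\max\{e,\sigma\sqrt E\}$, the two theorems and (3) give the following.

**Corollary 1.** For $1<p\le\infty$, there is a constant $C_p$, depending only on $p$ and the fixed parameters, such that $\delta_pE^{1/p}\le1/C_p$ implies

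$$\frac{\delta_p}{C_p}\ \le\ \sup_{\text{feeders}}\ \inf_{\text{controllers}}\ \sup_{\text{scenarios}}\ \mathrm{Err}_p\ \le\ C_p\,\delta_p .$$

The first supremum is over feeders of all sizes that satisfy Assumption 2. □

## IV. An Extremal Example

Consider the uniform feeder under the hypotheses of Theorem 2. Let $f_i^k=0$, and let each $\mathcal Y_i^k$ be the disc of radius $h$ about the origin. In the scenarios below, a voltage limit tightens at the far end of the feeder, while small disturbances hide this from the DERs near the substation.

For $1\le\ell\le n/2$, split the nodes into $\mathcal S=\{1,\dots,\ell\}$ and $\mathcal T=\{\ell+1,\dots,n\}$. Let $\mathcal F=\{i:i>n/2\}$. Let $v$ be the unit vector along $(1,2,\dots,\ell,0,\dots,0)$, and measure the coupling across the cut by

$$r:=s\,n^{-3/2}\big(1^2+\dots+\ell^2\big)^{1/2}.$$

A wide range of couplings is available. Given $\bar r\in[1/E,1]$, take $\ell=\lfloor n\bar r^{2/3}/2\rfloor\ge1$. Then $\ell/n\ge\bar r^{2/3}/4$, and the sum of squares lies between $\ell^3/3$ and $\ell^3$. Hence

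$$s\bar r/14\le r\le s\bar r.\tag{5}$$

For a scalar $\chi\ge0$, define

$$\mu(\chi):=\chi\,\mathbf 1_{\mathcal F}/\sqrt{|\mathcal F|},\qquad u(\chi):=-A^{\mathsf T}\mu(\chi)/\nu,$$

$$c_i(\chi):=\begin{cases}V^{\max}+\epsilon\mu_i(\chi)-(Au(\chi))_i,&i\in\mathcal F,\\ \bar V-(A_{\mathcal T}u_{\mathcal T}(\chi))_i,&i\notin\mathcal F.\end{cases}$$

Here $\bar V:=(V^{\min}+V^{\max})/2$, and $A_{\mathcal T}$ collects the columns of the DERs in $\mathcal T$. Given scalar sequences $\chi^k$ and $j^k$, set

$$c^k=c(\chi^k)+\frac\sigma\omega j^kv,\qquad m^k=y^k+\frac e\omega j^kv.\tag{6}$$

Finally, put

$$\kappa_1:=\frac1{2(1+\epsilon+G/\nu+2G^2/\nu)},\qquad J:=\frac\omega4,\qquad\Gamma:=\frac{\kappa_1r\sigma E}{2\nu}.$$

**Lemma 3.** Suppose that $0\le\chi^k\le\kappa_1\max\{\sigma E,e\}$, $|\chi^{k+1}-\chi^k|\le\kappa_1\sigma$ and $|j^k|\le J$. Then (6) satisfies Assumptions 1–5, the voltage limits can be met at every instant, and $z^{*,k}=(u(\chi^k),0,\mu(\chi^k))$. Moreover, $\|u_{\mathcal S}(\chi)\|\ge r\chi/\nu$, and

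$$m_{\mathcal S}^k=\bar V\mathbf 1+A_{\mathcal{SS}}u_{\mathcal S}^k+(\zeta^k+j^k)v_{\mathcal S},\qquad|\zeta^k|\le2r\,\mathrm{err}^k,\tag{7}$$

where the scalar $\zeta^k$ is determined by $u^k_{\mathcal T}$ and $\chi^k$. □

By (7), the DERs in $\mathcal T$ can inform those in $\mathcal S$ only by leaving their optimal setpoints. A signal that cannot be masked costs an error of order $\omega/r$. Without one, the DERs in $\mathcal S$ incur an error of order $r\sigma E$.

**Lemma 4.** (a) Every controller has a scenario in which, for all $p\in[1,\infty]$,

$$\mathrm{Err}_p\ge\min\Big\{\frac J{4rE^{1/p}},\frac\Gamma{16}\Big\}.$$

In that scenario, $\mathrm{Err}_\infty\ge J/(2r)$ or $\mathrm{Err}_1\ge\Gamma/16$.

(b) For $1\le p\le2$, every randomized controller has a scenario with $\mathrm{Err}_p\ge\min\{J/(512rE^{1/p}),\,\Gamma/32\}$. □

Theorem 2 follows by placing the cut where the two terms balance. The same example separates the schemes of [1] from the optimum.

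**Proposition 1.** Under the hypotheses of Theorem 2, consider either the controller [S1]–[S3] of [1] or its version [S1′]–[S3′] with fast local updates. For every stepsize and feasible initialization, some scenario with exact measurements has $\mathrm{Err}_1\gtrsim\sigma E$. □

It also shows that a small average error requires large pulses.

**Proposition 2.** Under the hypotheses of Theorem 2, let $\kappa_2:=\kappa_1s/(896\nu)$ and $\sigma\le\delta'\le\kappa_2\sigma E$. If a controller guarantees $\mathrm{Err}_1\le\delta'$ in all scenarios, then some scenario has $\mathrm{Err}_\infty\gtrsim\sigma\omega E/\delta'$. □

For $e\le\sigma$ and fixed $p>1$, the product of the two guarantees in Theorem 1 is of order $\sigma\omega E$, so [C1]–[C3] attain this trade-off. In particular, for $e\le\sigma$ and large $E$, a root-mean-square error of order $\sigma E^{1/4}$ forces peaks of order at least $\sigma E^{3/4}$.

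## V. Concluding Remarks

Under Assumptions 1–6 and the smallness condition of Corollary 1, local voltage measurements allow the tracking error to grow only as $E^{1/2}$ in peak value, or as $E^{1/4}$ in root mean square. Neither exponent can be lowered by a deterministic controller uniformly over feeders, and randomization does not lower the second.

For $p=1$, the two bounds differ by a factor of order at most $1+\log E$. The dependence on $\nu$ and $\epsilon$ has not been optimized. The lower bounds are proved for $n\ge2E$ and within the linear model, where drift limits the effect of the loads on the voltages rather than the loads themselves.

## Appendix

*Proof of Lemma 1.* The map $\Phi^k$ is the sum of a constant, a skew-symmetric linear map of norm at most $\sqrt2G$, and an $\eta$-strongly monotone map with Lipschitz constant at most $L+\nu+\epsilon$. Thus $z\mapsto z-\alpha\Phi^k(z)$ is Lipschitz on $\mathcal Z^k$ with constant $(1-2\alpha\eta+\alpha^2\Lambda^2)^{1/2}=\rho$. The projection is nonexpansive, and $\Psi^k(z^{*,k})=z^{*,k}$. ∎

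*Proof of Lemma 2.* In the frame that produces $\xi^l$, the two measured differences equal $Ra^l$ and $Ba^l$ up to errors of norm at most $\sigma+2e$ and $2\sigma+2e$. By symmetry of $R$ and $B$, with $b=\gcd(l,H)$,

$$\|\xi^l-A^{\mathsf T}(\lambda^l-\lambda^{l-b})\|\le\frac{3\omega}{g_l}=3\omega\beta\,\Omega_l\frac b{w_b}.$$

The iteration defining $\mathcal C(t)$ removes the nonzero binary digits of $t\bmod H$ one at a time. If $t\ge H$, it then takes one step of length $H$. So each length $b$ occurs at most once, and all indices exceed $t-2H$. The increments telescope to $\lambda^t-\lambda^{t^\circ}$. Summing the errors and using (4) gives the bound. ∎

*Proof of Theorem 1.* Write $z^t=(x^t,\gamma^t,\mu^t)$, let $\hat z^t$ be the point computed in [C1], and put $\Delta_t:=\|z^t-z^{*,4t}\|$. The induction hypothesis at $t$ is that all setpoints before frame $t$ are feasible and that

$$\Delta_l\le K\delta\Omega_l\qquad\text{for all }l\le t.\tag{8}$$

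It holds for $t=0$ by the choice of $\Omega_0$.

Assume it for $t$. Lemma 2 and Assumption 5 give, for $l\le t$,

$$\|\hat z^l-\Psi^{4l}(z^l)\|\le\alpha(6\beta\omega W\Omega_l+\sqrt2e)\le6\alpha\delta\Omega_l.\tag{9}$$

The point $z^{t+1}$ is the projection of $(1-\beta)z^t+\beta\hat z^t$ onto $\mathcal Z^{4t+4}$, which contains $z^{*,4t+4}$. Using Lemma 1, the inequality $\sigma\le\beta\delta$, and (4),

$$\begin{aligned}\Delta_{t+1}&\le(1-\beta(1-\rho))\Delta_t+6\alpha\beta\delta\Omega_t+4\sigma\\&\le\big[(1-\beta(1-\rho))K+\beta(6\alpha+4)\big]\delta\Omega_t\\&=\Big(1-\frac{\beta(1-\rho)}2\Big)K\delta\Omega_t\ \le\ K\delta\Omega_{t+1}.\end{aligned}$$

It remains to check feasibility in frame $t$. For $l\le t$, Lemma 1, (8) and (9) give $\|\hat z^l-z^l\|\le(2K+6\alpha)\delta\Omega_l\le\frac52K\delta\Omega_l$. Therefore

$$\|\lambda^{l+1}-\lambda^l\|\le\sqrt2\beta\|\hat z^l-z^l\|\le4\beta K\delta\Omega_l.$$

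Summing the last $b=\gcd(t+1,H)$ of these increments and using (4) yields

$$\|a^{t+1}\|\le8K\delta w_b.\tag{10}$$

Since $\sigma\le\delta$ and $K\ge8$, it follows that $|a_i^{t+1}|+3\sigma_i\le9K\delta E^{1/p}\le h$. By convexity, $\mathcal Y_i^{4t}$ contains the disc of radius $|a_i^{t+1}|+3\sigma_i$ about $\bar x_i$. Over the next three instants, the support function of the region falls by at most $3\sigma_i$ in any unit direction. The disc of radius $|a_i^{t+1}|$ about $\bar x_i$ thus stays feasible. This completes the induction.

For large $t$ one has $\Omega_t=1$. By (8) and (10), every instant $k$ of frame $t$ then satisfies

$$\mathrm{err}^k\le\Delta_t+3\sigma+\frac dh\big(\|a^{t+1}\|+3\sigma\big)+\|a^{t+1}\|\le\frac C2\,\delta(1+w_b).$$

The peak bound follows from $w_b\le E^{1/p}$. The frames with a given $b$ have density at most $1/b$. For $p<\infty$, (2) and Minkowski's inequality therefore give $\mathrm{Err}_p\le C\delta$. ∎

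*Proof of Lemma 3.* Since $|\mathcal F|\ge E$, every entry of $\mu(\chi^k)$ is at most $\kappa_0\le D$. Consequently $\|u_i(\chi^k)\|\le\sqrt2s\kappa_0/\nu\le h/2$, and the candidate saddle point lies in $\mathcal Z^k$.

For any feasible $u$ and any $i\notin\mathcal F$, the row-sum bound gives

$$|y_i-\bar V|\le2\sqrt2\,sh+\sigma/4<(V^{\max}-V^{\min})/2.\tag{11}$$

At the candidate point, $\nabla_u\mathcal L^k=0$, and $y_i=V^{\max}+\epsilon\mu_i$ on $\mathcal F$. Together with (11), these are the saddle-point conditions.

The maps $\chi\mapsto(u(\chi),\mu(\chi))$ and $\chi\mapsto c(\chi)$ have Lipschitz constants at most $1+G/\nu$ and $\epsilon+2G^2/\nu$. Each therefore moves by at most $\sigma/2$ per step. The term $(\sigma/\omega)j^kv$ also moves by at most $\sigma/2$, and the measurement error is at most $e/4$. This verifies Assumptions 4 and 5. Assumptions 1–3 are immediate.

To meet the voltage limits, take $P_i=Q_i=-h/\sqrt2$ at all nodes. The rows of $R$ indexed by $\mathcal F$ have sums between $s/4$ and $s$. On $\mathcal F$, then,

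$$V^{\min}\le V^{\max}-\sqrt2sh\le y_i\le V^{\max}+\epsilon\kappa_0-\frac{sh}{4\sqrt2}\le V^{\max}.$$

The other nodes are covered by (11).

Finally, $R_{il}=B_{il}=si/n^2$ for $i\in\mathcal S$ and $l\in\mathcal T$. Hence $\|u_{\mathcal S}(\chi)\|=(r\chi/\nu)\sqrt{2|\mathcal F|/n}\ge r\chi/\nu$. Substitution in (6) gives the identity in (7), with

$$\zeta^k=\frac r{\sqrt n}\sum_{l\in\mathcal T}\big(P_l^k-P_l^{*,k}+Q_l^k-Q_l^{*,k}\big).$$

The Cauchy–Schwarz inequality bounds $|\zeta^k|$ as claimed. ∎

*Proof of Lemma 4.* The scenario is built in rounds of $2E$ instants. Suppose the earlier rounds are fixed, and number the instants of the next one $k=0,\dots,2E-1$. All packets with $k<E$ are lost, and the others are delivered. For $\theta\in\{0,1\}$, set

$$\chi^k=\theta\kappa_1\sigma\min\{k,2E-k\},\qquad j^k=0\quad\text{for }k\ge E.$$

Two facts are used.

(i) Call $k$ *late* if $E/2\le k\le E$. There are at least $E/2$ late instants. At each, the targets $u_{\mathcal S}^{*,k}$ for the two values of $\theta$ are at distance at least $\Gamma$.

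(ii) Put $O^k:=\zeta^k+j^k$. For $k\le E$, induction on (7) shows that $u_{\mathcal S}^k$ is a function of $O^0,\dots,O^{k-1}$ and of the random bits, if any. This function does not depend on $\theta$.

(a) For each $\theta$, run the closed loop as follows for $k<E$: take $j^k=-\zeta^k$ if $|\zeta^k|\le J$, and $j^k=0$ otherwise. This is well defined because $u^k$ is chosen before $m^k$ is measured.

If $|\zeta^k|>J$ for some $k<E$ in one of the two runs, select that run. By (7), it contains an error of at least $J/(2r)$.

Otherwise $O^k=0$ for all $k<E$ in both runs, and by (ii) the setpoints $u_{\mathcal S}^k$ agree for $k\le E$. By (i), one run has $\mathrm{err}^k\ge\Gamma/2$ at $E/4$ or more instants. Select that run.

In either case, the $p$-th power mean of the error over the round is at least $\min\{J/(4rE^{1/p}),\Gamma/16\}$. Repeating the selection defines the scenario. If the first case occurs infinitely often, then $\mathrm{Err}_\infty\ge J/(2r)$. If not, $\mathrm{Err}_1\ge\Gamma/16$.

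(b) Let $\psi(x)=J^{-1/2}\cos(\pi x/(2J))$ on $[-J,J]$, and zero elsewhere. Draw $j^0,\dots,j^{E-1}$ independently with density $\psi^2$. Since $\int(\psi')^2=\pi^2/(4J^2)$,

$$\int\psi(x)\psi(x-\zeta)\,dx=1-\frac12\int\big(\psi(x)-\psi(x-\zeta)\big)^2dx\ \ge\ 1-\frac{\pi^2\zeta^2}{8J^2}.\tag{12}$$

Let $\mathbb P_\theta$ be the joint law of the random bits and $O^0,\dots,O^{E-1}$. Given $\theta$, the shift $\zeta^k$ is a function of the bits and of $O^0,\dots,O^{k-1}$. The conditional density of $O^k$ is thus $\psi^2(\cdot-\zeta^k)$. Let $\mathbb Q$ be the law in which all shifts are zero.

Suppose that, for both values of $\theta$,

$$\mathbb E\Big[\frac1{2E}\sum_{k<2E}(\mathrm{err}^k)^p\Big]\le\frac1E\Big(\frac J{512r}\Big)^p.\tag{13}$$

Then (7) gives $\mathbb E\sum_{k<E}|\zeta^k|^p\le2(J/256)^p$. Define $\mathbb P'_\theta$ by setting the shifts to zero from the first $k$ at which $\sum_{l\le k}|\zeta^l|^p>(J/16)^p$. Coupling the two processes through the same $j^k$ and applying Markov's inequality bounds their total variation distance:

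$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_\theta')\le2\cdot16^{-p}\le1/8.$$

Because $p\le2$, the squares of the retained shifts sum to at most $(J/16)^2$ along every path. Now integrate the square root of the product of the densities of $\mathbb P'_\theta$ and $\mathbb Q$, starting from the last observation. Each shift depends only on the bits and earlier observations. By (12) and backward induction, the conditional Hellinger affinity of $O^k,\dots,O^{E-1}$ is therefore at least

$$1-\frac{\pi^2}{8J^2}\Big[\Big(\frac J{16}\Big)^2-\sum_{l<k}(\zeta^l)^2\Big],$$

where the $\zeta^l$ are the retained shifts. The full affinity is thus at least $1-\pi^2/2048$. Two laws with affinity $a$ have $\mathrm{TV}\le\sqrt{1-a^2}$, by the Cauchy–Schwarz inequality. Hence $\mathrm{TV}(\mathbb P'_\theta,\mathbb Q)\le\pi/32<1/8$, and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$.

By (i) and (ii), at each late instant the probabilities of $\mathrm{err}^k\ge\Gamma/2$ under the two values of $\theta$ sum to at least $1/2$. For one $\theta$, the expected number of such instants is then at least $E/8$. The left side of (13) is at least $(\Gamma/32)^p$ for that $\theta$.

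So, whether or not (13) holds, some $\theta$ makes its left side at least the $p$-th power of the claimed bound. Fix this $\theta$, together with a realization of $j^0,\dots,j^{E-1}$ for which the expectation over the bits alone is at least as large. Later rounds do not affect this expectation. Repeating the selection gives a scenario independent of the bits. ∎

*Proof of Theorem 2.* First compare the static scenarios $\chi\equiv0$ and $\chi\equiv\kappa_1e$, with $j\equiv0$ and no losses. Give the second one the measurement error $c(0)-c(\kappa_1e)$, whose norm is at most $e$. All observations then coincide. By Lemma 3 and (5) with $\bar r=1$, the targets are at distance $\gtrsim e$. One of the two scenarios therefore has $\mathrm{Err}_p\ge\mathrm{Err}_1\gtrsim e$, also for randomized controllers.

Next, put $r_0:=(\omega/(\sigma E^{1+1/p}))^{1/2}\ge1/E$, and choose the cut by (5) with $\bar r=\min\{1,r_0\}$. Lemma 4 gives a scenario with

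$$\mathrm{Err}_p\gtrsim\min\Big\{\frac\omega{\bar rE^{1/p}},\ \bar r\sigma E\Big\}=\bar r\sigma E.$$

If $r_0\le1$, this equals $\sqrt{\sigma\omega}\,E^{(1-1/p)/2}$. If $r_0>1$, it equals $\sigma E$, while $\sqrt{\sigma\omega}\,E^{(1-1/p)/2}\le\omega\le e+\sigma E$. In both cases the larger of the two lower bounds is $\gtrsim\delta_p$. ∎

*Proof of Proposition 1.* Use the rounds of Lemma 4, with $\bar r=1$ and $j\equiv0$. By (11), the voltages on $\mathcal S$ stay inside the limits by a fixed margin. Each dual step of [1] therefore lowers the multipliers of these nodes by at least a fixed amount, until they reach zero and remain there. After the next delivered packet, the same is true of the DERs' copies.

The fast local update at DER $i\in\mathcal S$ acts only on the two multipliers of node $i$, and it leaves them at zero. From some round on, $u_{\mathcal S}^k$ is thus independent of $\theta$ for $k\le E$, in both schemes. Fact (i) then gives a scenario with $\mathrm{Err}_1\ge\Gamma/16\gtrsim\sigma E$. ∎

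*Proof of Proposition 2.* Since $\kappa_2\le1$, the number $\bar r=\delta'/(\kappa_2\sigma E)$ lies in $[1/E,1]$. By (5), $\Gamma/16\ge2\delta'$, which excludes the second alternative in Lemma 4(a). Hence $\mathrm{Err}_\infty\ge J/(2r)\ge\kappa_2\sigma\omega E/(8s\delta')$. ∎
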